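\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Elementary Proof of the Error Bound for\\ Compact Random Feature Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Compact random feature maps (CRAFTMaps) approximate polynomial kernels with an error that does not depend on the input dimension. Existing proofs of this fact handle the heavy tails of the features with the Marcinkiewicz--Zygmund inequality, hypercontractivity, or other advanced moment estimates. We show that the inequalities of Hoeffding and Chebyshev suffice. Each summand is split at a single threshold, and one inequality is applied to each part. This proves the main theorem of Hamid, Xiao, Gittens and DeCoste with an explicit constant that is independent of the degree. The same proof covers Gaussian features, Rademacher features and features of random degree.
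\end{abstract}

\section{Introduction}

Kernel methods become expensive on large data-sets, and random feature maps are a standard remedy~\cite{RR07,KK12}. For the polynomial kernel $\mathrm{K}(\x,\y)=\ip{\x}{\y}^r$, one builds a map $\Z:\R^d\to\R^\D$ whose coordinates are products of $r$ random projections, so that $\ip{\Z(\x)}{\Z(\y)}$ is an unbiased estimate of $\mathrm{K}(\x,\y)$.

Hamid, Xiao, Gittens and DeCoste~\cite{HXGD14} follow this \emph{up projection} with a Johnson--Lindenstrauss \emph{down projection} $\Q:\R^\D\to\R^\E$, and call $\Z'=\Q\circ\Z$ a CRAFTMap. Their main result (Theorem~3.3 of the arXiv version) says that for any $n$ unit vectors, with high probability, every pair satisfies
\begin{equation}\label{eq:main}
\bigl|\ip{\x}{\y}^r-\ip{\Z'(\x)}{\Z'(\y)}\bigr|
\lesssim \frac{2^{r+1}\log(n)^{r+1}}{\D^{1/2}}+\frac{\log(n)^{1/2}}{\E^{1/2}}.
\end{equation}
The difficulty lies in the first term, because $\ip{\Z(\x)}{\Z(\y)}$ is an average of heavy-tailed variables.

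In this work we prove~\eqref{eq:main} without estimating any high moment of that average. Our observation is that the part of a summand lying above a threshold of order $\log(n)^r$ has a variance that is polynomially small in $n$. For this part, Chebyshev's inequality is already strong enough for a union bound over all pairs. The remaining part is bounded, so Hoeffding's inequality applies to it.

\section{Related Work}

Kar and Karnick~\cite{KK12} introduced the product features, and analyzed them by applying Hoeffding's inequality with a worst-case bound that grows with $d$. The dependence on $d$ was removed in~\cite{HXGD14}. That proof bounds the moments of one summand, passes to central moments, transfers these to the average by the Marcinkiewicz--Zygmund inequality with Burkholder's constant, and tunes the order of the moment in Markov's inequality. We keep its first step, and also its closing use of a union bound and the triangle inequality. We replace the concentration argument in between.

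Sharper bounds for the up projection have since been obtained with stronger tools. Rakhshan and Rabusseau~\cite{RR20} combine a variance bound with a hypercontractive tail inequality for Gaussian polynomials. Meister, Sarl\'os and Woodruff~\cite{MSW19} give nearly optimal bounds for fixed $r$. Ahle and Knudsen~\cite{AK19} (see also~\cite{AKK20}) reach the optimal order using Lata{\l}a's inequality for the moments of sums. These results have a better dependence on $\log n$ than either~\eqref{eq:main} or ours.

Truncation is a classical method for sums of independent variables~\cite{FN71,BMP20}, and we claim no novelty for it. The closest use that we know of is by Beretta and Musco~\cite{BM26}, who treat the more demanding problem of subspace embedding with the same product features. They truncate above all $\D$ summands, bound the resulting bias by integrating a tail estimate, and apply a matrix Chernoff bound. Their threshold grows with $\log\D$, a factor that~\eqref{eq:main} does not allow. Our use of Chebyshev's inequality avoids both this factor and the bias estimate.

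Finally, the statement of Lemma~\ref{lem:split} below also follows, up to constants, from the sharp form of the Marcinkiewicz--Zygmund inequality. Our contribution is the short route to it and to~\eqref{eq:main}.

\section{Compact Random Feature Maps}

We first fix the setting and explain why Hoeffding's inequality alone is not enough. We then describe the split, prove the error bound, and extend it to other feature distributions.

\subsection{Preliminaries}

Logarithms are natural, and $r\geq1$ and $n\geq3$ are integers. As in the analysis of~\cite{HXGD14}, let $\omega_{i,j}\sim\mathcal{N}(0,I_d)$ be independent, and define
\[
Z_i(\x)=\prod_{j=1}^r\ip{\omega_{i,j}}{\x},
\qquad
\Z(\x)=\frac{1}{\sqrt\D}\bigl(Z_1(\x),\dots,Z_\D(\x)\bigr).
\]
We use only two facts about $\omega\sim\mathcal{N}(0,I_d)$. For unit vectors $\x,\y$ and integers $k\geq1$,
\begin{equation}\label{eq:gauss}
\Ex\bigl[\ip{\omega}{\x}\ip{\omega}{\y}\bigr]=\ip{\x}{\y},
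\qquad
\Ex\ip{\omega}{\x}^{2k}=1\cdot3\cdots(2k-1)\leq k^k.
\end{equation}
The inequality holds because the $k$ factors have arithmetic mean $k$.

A \emph{Johnson--Lindenstrauss map}~\cite{JL84}, with constant $c$ and failure probability $\eta$, is a random linear map $\Q:\R^\D\to\R^\E$ with the following property. For any $n$ fixed vectors, with probability at least $1-\eta$, all pairs $\bu,\bv$ among them satisfy\footnote{This is a hypothesis of the theorem. As an example, a matrix of independent $\mathcal{N}(0,1/\E)$ entries satisfies it with $c=10$ and $\eta=2/n$ whenever $\E\geq\log n$. To see this, normalize the vectors, apply the bound $\Pr(|\chi^2_\E/\E-1|>2\sqrt{t/\E}+2t/\E)\leq2e^{-t}$ of~\cite[Lemma~1]{LM00} with $t=3\log n$ to their sums and differences (at most $n^2$ nonzero vectors, up to sign), and polarize.}
\begin{equation}\label{eq:jl}
\bigl|\ip{\Q\bu}{\Q\bv}-\ip{\bu}{\bv}\bigr|\leq\theta\,\|\bu\|\,\|\bv\|,
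\qquad \theta=c\sqrt{\log(n)/\E}.
\end{equation}

For a random variable $W$, we write $\overline W$ for the average of $\D$ independent copies of $W$. For $t>0$ we have
\begin{align}
\Pr\bigl(|\overline W-\Ex W|>t\bigr)&\leq\frac{\Ex W^2}{\D t^2}
&&\text{(Chebyshev)},\label{eq:cheb}\\
\Pr\bigl(|\overline W-\Ex W|>t\bigr)&\leq2\exp\Bigl(-\frac{\D t^2}{8T^2}\Bigr)\quad\text{if }|W|\leq T
&&\text{(Hoeffding~\cite{H63})}.\label{eq:hoef}
\end{align}
This crude form of Hoeffding's inequality takes two lines to verify. Convexity gives $\Ex e^{\lambda(W-\Ex W)}\leq\cosh(2\lambda T)\leq e^{2\lambda^2T^2}$. Now apply Markov's inequality to $e^{\lambda\D(\overline W-\Ex W)}$ with $\lambda=\pm t/(4T^2)$.

\subsection{Limitations of Worst-Case Bounds}

The estimate $\ip{\Z(\x)}{\Z(\y)}$ is the average of the independent variables $Y_i=Z_i(\x)Z_i(\y)$. These are unbounded for Gaussian features, and can be as large as $d^r$ for Rademacher features. A direct use of~\eqref{eq:hoef} therefore cannot give~\eqref{eq:main}. One could instead choose $T$ so large that, with high probability, no $|Y_i|$ exceeds it. But the largest of $\D$ unbounded variables grows with $\D$, so this loses the rate $\D^{-1/2}$.

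\subsection{Concentration using a Bulk/Tail Split}

We choose $T$ independently of $\D$, and allow some summands to exceed it. Each summand is written as $Y=U+V$, with the following two parts.

\medskip
\noindent\textbf{Bulk:} The part $U=Y\,\mathbf{1}\{|Y|\leq T\}$ is bounded, and is handled by~\eqref{eq:hoef}.

\medskip
\noindent\textbf{Tail:} The part $V=Y\,\mathbf{1}\{|Y|>T\}$ has a very small second moment, and is handled by~\eqref{eq:cheb}.

\medskip
\noindent Each part is compared with its own mean, so the split creates no bias. Both inequalities give deviations proportional to $\D^{-1/2}$, so no condition on $\D$ arises.

\subsection{Error Bounds for CRAFTMaps}

\begin{lemma}\label{lem:split}
Suppose that $\Ex|Y|^k\leq B^k$ for some $k\geq2$ and $B>0$. Then for every $\D\geq1$,
\[
\Pr\Bigl(|\overline Y-\Ex Y|>120\,B\sqrt{k/\D}\Bigr)\leq3e^{-3k}.
\]
\end{lemma}

\noindent\textbf{Proof:} Split $Y=U+V$ at $T=e^3B$. Since $k\geq2$, we have $(V/T)^2\leq|Y/T|^k$ pointwise, and so $\Ex V^2\leq T^2e^{-3k}$. By~\eqref{eq:hoef} and~\eqref{eq:cheb},
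\[
\Pr\Bigl(|\overline U-\Ex U|>T\sqrt{24k/\D}\Bigr)\leq2e^{-3k},
\qquad
\Pr\Bigl(|\overline V-\Ex V|>T/\sqrt\D\Bigr)\leq e^{-3k}.
\]
Outside these two events, $|\overline Y-\Ex Y|\leq e^3(\sqrt{24}+1)B\sqrt{k/\D}\leq120\,B\sqrt{k/\D}$.\hfill$\square$

\medskip
\noindent The bound for the up projection is an immediate consequence.

\begin{corollary}\label{cor:up}
Let $\mathrm{X}\subset\R^d$ consist of at most $n$ unit vectors, and let $k\geq2$ be an integer. With probability at least $1-3n^2e^{-3k}$, all $\x,\y\in\mathrm{X}$ satisfy
\[
\bigl|\ip{\x}{\y}^r-\ip{\Z(\x)}{\Z(\y)}\bigr|\leq\frac{120\,k^{r+1/2}}{\sqrt\D}.
\]
\end{corollary}

\noindent\textbf{Proof:} Let $Y=Z_1(\x)Z_1(\y)$. By~\eqref{eq:gauss} and the independence of the $r$ factors,
\[
\Ex Y=\ip{\x}{\y}^r,
\qquad
\Ex|Y|^k\leq\tfrac12\Ex Z_1(\x)^{2k}+\tfrac12\Ex Z_1(\y)^{2k}\leq k^{rk}.
\]
Apply Lemma~\ref{lem:split} with $B=k^r$, and take a union bound over the at most $n^2$ pairs.\hfill$\square$

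\medskip
\noindent It remains to add the down projection.

\begin{theorem}\label{thm:main}
Let $\mathrm{X}\subset\R^d$ consist of at most $n$ unit vectors. Let $\Q:\R^\D\to\R^\E$ be a Johnson--Lindenstrauss map with constant $c$ and failure probability $\eta$, independent of $\Z$, and let $\Z'=\Q\circ\Z$. With probability at least $1-3/n-\eta$, all $\x,\y\in\mathrm{X}$ satisfy
\[
\bigl|\ip{\x}{\y}^r-\ip{\Z'(\x)}{\Z'(\y)}\bigr|
\leq120(1+c)\,\frac{2^{r+1}\log(n)^{r+1}}{\D^{1/2}}+c\,\frac{\log(n)^{1/2}}{\E^{1/2}}.
\]
\end{theorem}

\noindent\textbf{Proof:} Take $k=\lceil\log n\rceil$ in Corollary~\ref{cor:up}, so that $2\leq k\leq2\log n$. With probability at least $1-3/n$, the error of the up projection on every pair is at most
\begin{equation}\label{eq:eps}
\varepsilon=120\cdot2^{r+1}\log(n)^{r+1/2}/\sqrt\D.
\end{equation}
On this event, the pairs with $\x=\y$ give $\|\Z(\x)\|^2\leq1+\varepsilon$. Condition on such a $\Z$, and apply~\eqref{eq:jl} to the vectors $\Z(\x)$. With probability at least $1-\eta$, the triangle inequality bounds the total error on every pair by
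\[
\varepsilon+\theta(1+\varepsilon)=(1+\theta)\,\varepsilon+\theta\leq(1+c)\sqrt{\log n}\;\varepsilon+\theta,
\]
which is the stated bound.\hfill$\square$

\medskip
This proves~\eqref{eq:main} with a constant that depends only on $c$, and with no lower bound on $\D$. It also accounts for the cross term $\theta\varepsilon$, which arises because the vectors $\Z(\x)$ need not have unit length and which is omitted in~\cite{HXGD14}.

The proof gives slightly more. In the usual case $\theta\leq1$ the error is at most $2\varepsilon+\theta$, which improves the first term of~\eqref{eq:main} by a factor of $\sqrt{\log n}$. Other confidence levels are also covered: for any $\delta\in(0,1)$, the choice $k=\lceil\log(n/\delta)\rceil$ makes the failure probability in Corollary~\ref{cor:up} at most $\delta$.

\subsection{Other Random Feature Maps}

The analysis in~\cite{HXGD14} is for Gaussian features, while the algorithm there uses the Rademacher features of random degree from~\cite{KK12}. Our proof applies to these as well.

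\medskip
\noindent\textbf{Rademacher Vectors:} Let $\omega$ be uniform on $\{-1,1\}^d$. The first identity in~\eqref{eq:gauss} still holds. In the expansion of $\ip{\omega}{\x}^{2k}$, monomials in $\omega$ with an odd exponent have mean zero. The other monomials have non-negative coefficients and mean $1$, which is at most their Gaussian mean. Hence $\Ex\ip{\omega}{\x}^{2k}\leq k^k$, and Corollary~\ref{cor:up} and Theorem~\ref{thm:main} hold unchanged.

\medskip
\noindent\textbf{Random Degree:} Let $f(t)=\sum_m a_mt^m$ be a nonzero polynomial with non-negative coefficients. Each feature now draws its own degree $N$, with $\Pr(N=m)=2^{-m-1}$ for $m\geq0$, and equals
\[
Z_i(\x)=\sqrt{a_N2^{N+1}}\,\prod_{j=1}^N\ip{\omega_{i,j}}{\x}.
\]
Conditioning on $N$ shows that $Y=Z_1(\x)Z_1(\y)$ satisfies
\[
\Ex Y=f(\ip{\x}{\y}),
\qquad
\Ex|Y|^k\leq\max_m\bigl(a_m2^{m+1}k^m\bigr)^k\leq\bigl(2f(2k)\bigr)^k.
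\]
So Lemma~\ref{lem:split} applies with $B=2f(2k)$. For $f(t)=t^r$ and $n\geq8$, take $k=\lfloor\log n\rfloor$. The error of the up projection on every pair is then at most~\eqref{eq:eps}, except with probability $3n^2e^{-3k}\leq61/n$. Theorem~\ref{thm:main} therefore holds for this map too, with $61/n$ in place of $3/n$.

\section{Conclusions and Future Work}

We proved the error bound for CRAFTMaps from one moment of a single feature, one use of Hoeffding's inequality and one use of Chebyshev's inequality. The argument needs neither Gaussian nor polynomial structure beyond that one moment.

It does need the features to be independent. The Hadamard-based up projection of~\cite{HXGD14} has dependent features, and is covered by neither their theorem nor ours. It would be interesting to find an equally short analysis of that construction.

\end{document}
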